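# How Much Noise Can Iterative Pre-Conditioning Tolerate? Sharp Thresholds for the Distributed Linear Least-Squares Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The iteratively pre-conditioned gradient-descent (IPG) method solves a least-squares problem over a server-agent network while refining an approximate inverse of the Hessian. An error in this matrix persists for about $\kappa$ iterations, where $\kappa$ is the condition number. The existing robustness guarantees accordingly require a normalized noise level $\eta=O(1/\kappa)$. We ask at what level the method actually fails.

For step-sizes up to the reciprocal of the largest Hessian eigenvalue, the answer is almost independent of $\kappa$. Under bounded noise, the stability threshold is exactly $\eta=1$ for every problem. Below it, the worst-case noise amplification is $\exp\big(\Theta(\kappa\eta^2e^{-4/\eta^2})\big)$, up to powers of $2\kappa$ and $1-\eta$. There is therefore a second sharp transition, at $\eta=2/\sqrt{\ln\kappa}$. Under Gaussian noise, the critical normalized variance is $1/(D+O(1+\ln\kappa))$, where $D$ is an explicit effective dimension. We also show that transposing the pre-conditioner removes a factor of nearly $\kappa$ from the error, and gives exact recovery of grid solutions under rounding.

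## 1. Introduction

A server and $m$ agents wish to compute

$$x^*\in\arg\min_{x\in\mathbb R^d}\sum_{i=1}^m\tfrac12\|A^ix-B^i\|^2,$$

where only agent $i$ holds the data $(A^i,B^i)$. Let $H=\sum_i(A^i)^TA^i$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Unless stated otherwise, $\lambda_d>0$. An estimate $x(t)$ has error $z(t)=x(t)-x^*$ and aggregate gradient $g(t)=Hz(t)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 1.1 Background: Iterative Pre-Conditioning

The IPG method is due to Chakrabarti, Gupta and Chopra [1, 2]. In its superlinearly convergent form ($\beta=0$ and $\delta=1$ in their notation), it reads

$$K(t)=K(t-1)-\alpha\big(HK(t-1)-I\big),\qquad x(t)=x(t-1)-K(t)g(t-1).$$

The server obtains $HK(t-1)$ and $g(t-1)$ by summing the agents' contributions.

In [2, Section 6.1], all iterates are rounded to four decimals on a problem with condition number $3.79\times10^4$. This noise is about $10^5$ times larger than the accompanying theorem permits, yet the reported final error is zero. This raises our question: *does ill-conditioning limit the noise that the pre-conditioner can absorb?*

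### 1.2 Related Work

The closest results are [2, Theorem 3], for bounded noise, and [3, Theorem 2], for independent random noise. Both bound $K(t)-H^{-1}$ in norm and then require each update of $x(t)$ to contract. Their sufficient conditions deteriorate linearly with the condition number, and neither gives a necessary condition.

Noise amplification in first-order methods without a changing pre-conditioner is studied in [4]. Noisy application of a precomputed approximate inverse is studied in [5].

Several of our tools have precedents. The distinction between the left and right residuals of a computed inverse is classical [6], and it motivates our transposed update. Lemma 1 is an elementary form of discrete maximal regularity [7]. Gupta, Balakrishnan and Ramdas [8] showed that gradient paths on quadratics have worst-case length $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$. That phenomenon underlies our second transition, and we prove the more precise version that we need. The encoding in Section 7 follows the spirit of Füredi and Komlós [9].

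### 1.3 Summary of Our Contributions

1. We determine the exact stability threshold under bounded noise (Theorem 1).
2. We determine the worst-case amplification below that threshold, and locate a second transition with its exact constant (Theorem 2 and Corollary 1).
3. We give two-sided, non-asymptotic bounds on the mean-square threshold under Gaussian noise (Theorem 3).
4. We find the grid spacing below which the transposed method recovers a grid solution exactly (Corollary 2).

**Paper Outline.** Section 2 states the results, Section 3 compares them with earlier ones, and Section 4 gives two extensions. Sections 5–7 prove the theorems, and Section 8 concludes. Appendix A contains the remaining proofs.

## 2. Algorithms and Guarantees

### 2.1 Steps for Each Iteration

Starting from arbitrary $K(0)$ and $x(0)$, the server computes

$$K(t)=K(t-1)-\alpha\big(HK(t-1)-I\big)+W(t),\tag{1}$$

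where $W(t)$ is noise. It then updates the estimate, with noise $\xi(t)$, in one of two ways.

- **Algorithm 1 (IPG):** $x(t)=x(t-1)-K(t)\,g(t-1)+\xi(t)$.
- **Algorithm 2 (transposed IPG):** $x(t)=x(t-1)-K(t)^Tg(t-1)+\xi(t)$.

The two algorithms have the same cost. Without noise, and with $K(0)=0$, they coincide.

Except in Section 4, we assume

$$1/\kappa\le\alpha\lambda_d\le\alpha\lambda_1\le1.\tag{2}$$

The main case is $\alpha=1/\lambda_1$ and $\kappa=\lambda_1/\lambda_d$.

### 2.2 Guarantees under Bounded Noise

Following [2], we call the noise *admissible* if each column of $W(t)$ has norm at most $w$ and $\|\xi(t)\|\le w_x$, for all $t$. We take $w>0$ and define the normalized noise level

$$\eta=w\sqrt d/\alpha .$$

**Theorem 1.** *Consider either algorithm, on any problem satisfying (2), with any initialization.*

*(i) If $\eta<1$, then every admissible noise sequence gives*

$$\limsup_{t\to\infty}\|z(t)\|\le\frac{\kappa e^{\kappa/2}}{1-\eta}\,w_x .$$

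*If also $w_x=0$, then $\|z(t)\|=O(\eta^t)$. This rate is attained for some initialization and noise.*

*(ii) If $\eta\ge1$ and $w_x>0$, then some admissible noise sequence makes $z(t)$ unbounded.*

The exponential factor in (i) is sometimes unavoidable. To say when, define the *amplification* of Algorithm $j$ by

$$\Gamma_j(\kappa,\eta)=\sup\ \limsup_{t\to\infty}\|z(t)\|/w_x .$$

The supremum is over all dimensions, all $(H,\alpha)$ satisfying (2), all initializations, and all admissible noise of level $\eta$ with $w_x>0$.

**Theorem 2.** *Let $\kappa\ge1$ and $0<\eta<1$.*

*(i) There are absolute constants $c_1,c_2>0$ such that, with $N=\kappa\eta^2e^{-4/\eta^2}$,*

$$\frac{e^{c_1N}}{2\kappa}\le\Gamma_j(\kappa,\eta)\le\frac{5\kappa^2e^{c_2N}}{1-\eta},\qquad j=1,2.$$

*(ii) If $\vartheta=\frac\eta2\sqrt{\ln\kappa+21}<1$, then*

$$\kappa\eta\le\Gamma_1(\kappa,\eta)\le\frac\kappa{1-\vartheta},\qquad\Gamma_2(\kappa,\eta)\le\frac1{1-\vartheta}.$$

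For example, if $\eta=1/8$ and $\kappa\le10^{16}$, the asymptotic error of Algorithm 2 is at most $2w_x$.

**Corollary 1.** *Fix $c>0$, set $\eta=c/\sqrt{\ln\kappa}$, and let $\kappa\to\infty$.*

*(i) If $c<2$, then $\Gamma_2\to2/(2-c)$ and $\Gamma_1=\kappa^{1+o(1)}$.*

*(ii) If $c>2$, then $\ln\Gamma_j=\Theta\big(\kappa^{1-4/c^2}/\ln\kappa\big)$ for $j=1,2$.*

**Corollary 2.** *Run Algorithm 2 with each entry of $K(t)$ and $x(t)$ rounded to a nearest multiple of $h$, and with no other noise. Suppose $x^*\in h\mathbb Z^d$.*

*(i) If $\alpha/h>d$, then $x(t)=x^*$ for all large $t$, whatever the condition number and initialization.*

*(ii) If $\alpha/h$ is a positive integer smaller than $d$, this conclusion fails for some problem with $\kappa<3$, even with $K(0)=0$.*

### 2.3 Guarantees under Gaussian Noise

Now let the entries of $W(t)$ be $\mathcal N(0,\alpha^2\sigma^2)$ and those of $\xi(t)$ be $\mathcal N(0,\sigma_x^2)$, all independent, with $\sigma,\sigma_x>0$. The initialization is deterministic. Define

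$$D=\sum_{i=1}^d\frac{\alpha\lambda_i}{2-\alpha\lambda_i},\qquad\Delta=\min\{4d,\ 7+\tfrac32\ln\kappa\}.$$

For $\alpha=1/\lambda_1$, the number $D$ is within a factor of two of the stable rank $\operatorname{tr}(H)/\lambda_1$ of the data.

**Theorem 3.** *(i) If $\sigma^2D\ge1$, then $\mathbb E\|z(t)\|^2\to\infty$ for both algorithms.*

*(ii) If $\sigma^2(D+\Delta)<1$, then $\mathbb E\|z(t)\|^2$ is bounded for both algorithms. For Algorithm 2,*

$$\frac{d\sigma_x^2}{1-\sigma^2D}\le\lim_{t\to\infty}\mathbb E\|z(t)\|^2\le\frac{d\sigma_x^2}{1-\sigma^2(D+\Delta)}.$$

Thus the critical level is $\sigma=(1+o(1))D^{-1/2}$ whenever $D/(1+\ln\kappa)\to\infty$.

## 3. Comparisons with the Existing Results

In this section $\kappa=\lambda_1/\lambda_d$.

**Bounded noise.** Theorem 3 of [2] requires $w<(1-\|I-\alpha H\|)/(\lambda_1\sqrt d)$, together with a condition on $K(0)$. Under (2), this inequality is $\eta<1/\kappa$. Theorem 1 enlarges the range by the factor $\kappa$, removes the condition on $K(0)$, and cannot be enlarged further. Even if the earlier bound is optimized over all $\alpha<2/\lambda_1$, the gain is $(\kappa+1)/2$.

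**Gaussian noise.** Theorem 2 of [3] allows more general distributions. For Gaussian noise under (2), its hypothesis requires $\sigma<\sqrt{\pi/2}\,\kappa^{-1}d^{-3/2}$. Theorem 3 replaces this bound by $(D+\Delta)^{-1/2}$, and shows that $D^{-1/2}$ cannot be exceeded.

**Size of the error.** Gradient descent with step $1/\lambda_1$ has amplification $\kappa$, attained by constant noise along the last eigenvector. By Theorem 2(ii), Algorithm 1 has bounded amplification only if $\eta=O(1/\kappa)$, the regime studied in [2, 3]. Algorithm 2 retains bounded amplification up to $\eta\approx2/\sqrt{\ln\kappa}$.

All these statements concern absolute noise, as in fixed-point arithmetic. The entries of $K(t)$ can still be as large as $1/\lambda_d$.

## 4. Extensions

Both extensions use the notation and proof of Section 5.

**Non-unique solutions.** Suppose $H$ is singular, and (2) holds for its nonzero eigenvalues. Let $\Pi$ project onto the range of $H$. Algorithm 1 satisfies $g(t)=\Pi E(t)g(t-1)+H\xi(t)$, and Lemma 1 applies to $\Pi E(t)$. Hence $\eta<1$ gives $\limsup\|g(t)\|\le\lambda_1e^{\kappa/2}w_x/(1-\eta)$.

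**Longer steps.** For $1/\lambda_1<\alpha<2/\lambda_1$, put $\bar\alpha=2/\lambda_1-\alpha$. Redefine $\rho_i=|1-\alpha\lambda_i|$, $\gamma_i=1-\rho_i$ and $U=-W/\bar\alpha$. Since $\bar\alpha\lambda_i\le\gamma_i$, inequality (5) remains true. So the error is bounded when $w\sqrt d<\bar\alpha$.

At $\alpha=2/(\lambda_1+\lambda_d)$, this condition reduces to the earlier one. The experiment in [2] uses that value, so it motivates our results but is not covered by them.

## 5. Proof of Theorem 1

Let $G=\alpha H$ have orthonormal eigenvectors $V_i$ and eigenvalues $\gamma_i$, and let $\rho_i=1-\gamma_i$. Put $E(t)=I-HK(t)$ and $U(t)=-W(t)/\alpha$. Then (1) becomes

$$E(t)=(I-G)E(t-1)+GU(t),\tag{3}$$

and admissible noise has $\|U(t)\|_F\le\eta$. In the eigenbasis, each row of $E$ is an *average* of past noise. The conditioning affects only the lengths of these averages.

The error satisfies $z(t)=\Psi(t)z(t-1)+\xi(t)$, where $\Psi=H^{-1}EH$ for Algorithm 1 and $\Psi=E^T$ for Algorithm 2. Therefore

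$$z(t)=\Psi(t)\cdots\Psi(1)z(0)+\sum_{n=0}^{t-1}\Psi(t)\cdots\Psi(t-n+1)\,\xi(t-n).\tag{4}$$

Set $\chi=\kappa$ for Algorithm 1 and $\chi=1$ for Algorithm 2. A product of matrices $\Psi(s)$ has norm at most $\chi\prod_s\|E(s)\|$.

**Lemma 1.** *Let $\Pi$ project onto the span of a set of eigenvectors with $\gamma_i\ge1/\tau$, where $\tau\ge1$. For all $t_0\ge0$ and $n\ge1$,*

$$\sum_{t=t_0+1}^{t_0+n}\|\Pi E(t)\|_F^2\le(n+\tau)\eta^2+\tau\|E(0)\|_F^2 .$$

*Proof.* Let $\epsilon_i(t)=\|V_i^TE(t)\|^2$ and $u_i(t)=\|V_i^TU(t)\|^2$. By convexity,

$$\epsilon_i(t)\le\rho_i\epsilon_i(t-1)+\gamma_iu_i(t).\tag{5}$$

Hence $\epsilon_i(t)\le\rho_i^t\epsilon_i(0)+\sum_{s=1}^t\gamma_i\rho_i^{t-s}u_i(s)$. Sum this over the window. The coefficient of $\epsilon_i(0)$ is at most $\tau$. The coefficient of $u_i(s)$ is at most $1$ if $s>t_0$, and at most $(1-1/\tau)^{t_0+1-s}$ otherwise. These bounds do not depend on $i$, so we may sum over $i$ and use $\sum_iu_i(s)\le\eta^2$. ∎

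**Step I: part (i).** Take $\Pi=I$ and $\tau=\kappa$. The arithmetic–geometric mean inequality gives

$$\prod_{t=t_0+1}^{t_0+n}\|E(t)\|\le\Big(\eta^2+\frac{\kappa(\eta^2+\|E(0)\|_F^2)}n\Big)^{n/2}\le\eta^n\exp\Big(\frac\kappa2+\frac{\kappa\|E(0)\|_F^2}{2\eta^2}\Big).\tag{6}$$

So the first term of (4) is $O(\eta^t)$. Define $p_0=1$ and $p_n=\limsup_t\prod_{s=t-n+1}^t\|E(s)\|$. The bound (6) is summable in $n$, so the reverse Fatou lemma gives

$$\limsup_{t\to\infty}\|z(t)\|\le\chi w_x\sum_{n\ge0}p_n.\tag{7}$$

For a fixed noise sequence, $E(t)$ is bounded and the contribution of $E(0)$ to it tends to zero. Thus $p_n$ does not depend on $E(0)$. Setting $E(0)=0$ in (6) yields

$$p_n\le e^{\kappa/2}\eta^n,\tag{8}$$

which proves the stated bound.

For attainment, let $v=(1,\dots,1)^T/\sqrt d$ and $U(t)\equiv E(0)=\eta vv^T$. This noise is admissible. It makes $\Psi(t)$ constant, with eigenvalue $\eta$.

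**Step II: part (ii).** The noise $U(t)\equiv vv^T$ is now admissible. It gives $\Psi(t)=P+R(t)$, where $\sum_t\|R(t)\|<\infty$ and $P$ is $H^{-1}vv^TH$ or $vv^T$. In both cases $P^2=P$. Choose a constant $\xi$ of norm $w_x$ in the range of $P$. Then

$$Pz(t)=Pz(t-1)+\xi+PR(t)z(t-1).$$

If $z(t)$ were bounded, this would give $Pz(t)=t\xi+O(1)$, a contradiction. ∎

## 6. Proof of Theorem 2

The rows of $E$ average over about $\ln\kappa$ different time scales. Noise can make all these scales peak together, and the next lemma limits the height of that peak. It is proved in Appendix A.

**Lemma 2.** *Let $M$ be symmetric with spectrum in $[a,b]\subset(0,\infty)$, and let $\|y\|=1$. Then*

$$\int_0^\infty\|Me^{-sM}y\|\,ds\le\tfrac12\sqrt{\ln(b/a)+9}.$$

**Step I: a bound for each window length.** Write $\ln_+=\max\{\ln,0\}$. We claim that

$$p_n\le\Big[\frac{\eta^2}4\Big(21+\ln_+\frac\kappa n\Big)\Big]^{n/2},\qquad n\ge1.\tag{9}$$

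We may assume $E(0)=0$. Let $\Pi$ project onto the eigenvectors with $\gamma_i>1/(2n)$, and let $\Pi'=I-\Pi$. By Lemma 1, the average of $\|\Pi E(t)\|_F^2$ over any $n$ consecutive times is at most $3\eta^2$.

Suppose $\Pi'\neq0$. On its range, write $I-G=e^{-M}$. The eigenvalues of $M$ are $-\ln\rho_i\in[\gamma_i,2\gamma_i]\subseteq[1/\kappa,1/n]$. For a unit vector $y$ in that range,

$$E(t)^Ty=\sum_{s=0}^{t-1}U(t-s)^TG(I-G)^sy,\qquad G(I-G)^sy=\int_s^{s+1}Me^{-uM}y\,du.$$

Lemma 2 therefore gives $\|\Pi'E(t)\|^2\le\frac{\eta^2}4(9+\ln_+(\kappa/n))$, which also holds if $\Pi'=0$. Since $\|E\|^2\le\|\Pi E\|_F^2+\|\Pi'E\|^2$, the arithmetic–geometric mean inequality proves (9).

**Step II: a matching construction.** Let $n\ge1$ satisfy $L:=\ln(\kappa/(2n))>2$, and put $\theta=\frac\eta2\sqrt{L-2}$. We claim that

$$\Gamma_2\ge\sum_{k=0}^n\theta^k,\qquad\Gamma_1\ge\frac1\kappa\sum_{k=0}^n\theta^k.\tag{10}$$

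Set $a=2/\kappa$ and $b=1/n$, so that $b/a=e^L$. Let $M$ be diagonal with entries $ae^{Li/d}$, $i=1,\dots,d$. Take $\alpha=1$ and $H=G=I-e^{-M}$. Condition (2) holds because $1-e^{-a}\ge a/2$.

With $v=(1,\dots,1)^T/\sqrt d$, define $f_d(s)=\|Me^{-sM}v\|$. As $d\to\infty$,

$$f_d(s)^2\to\frac1L\int_a^b\mu e^{-2\mu s}d\mu=\frac{\Phi(s)}{4Ls^2},\qquad\Phi(s)=\int_{2as}^{2bs}ue^{-u}du.$$

We have $0\le\Phi(s)\le\min\{1,2b^2s^2\}$. Exchanging integrals gives $\int_0^\infty\Phi(s)\,ds/s=L$, while $\int_0^n\Phi(s)\,ds/s\le1$. By Fatou's lemma and $\sqrt\Phi\ge\Phi$,

$$\liminf_{d\to\infty}\int_n^\infty f_d(s)\,ds\ge\frac{L-1}{2\sqrt L}>\frac12\sqrt{L-2}.$$

Since $f_d$ decreases, we can fix finite $d$ and $S$ such that $\eta\sum_{s=0}^{S-1}f_d(n+s)\ge\theta$.

Let $y_s=Me^{-(n+s)M}v/f_d(n+s)$, a unit vector with positive entries. Take $E(0)=0$ and the admissible periodic noise

$$U(jS-s)=\eta\,y_sv^T,\qquad j\ge1,\quad0\le s<S.$$

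Then $E(t)=q(t)v^T$, where $q(t)$ has nonnegative entries. For $0\le k<n$ and $\mu>0$, we have $(1-e^{-\mu})e^{-\mu(s+k)}\ge\mu e^{-\mu(n+s)}$. Consequently,

$$v^Tq(jS+k)\ge\eta\sum_{s=0}^{S-1}v^TG(I-G)^{s+k}y_s\ge\eta\sum_{s=0}^{S-1}f_d(n+s)\ge\theta.$$

Take $z(0)=0$ and $\xi(t)\equiv w_xv$. For Algorithm 2, $z(t)=\zeta(t)v$ with

$$\zeta(t)=\big(v^Tq(t)\big)\zeta(t-1)+w_x .$$

Thus $\zeta(jS+n-1)\ge w_x\sum_{k=0}^n\theta^k$ for every $j\ge2$. For Algorithm 1, the scalar $v^THz(t)\le\|z(t)\|$ obeys the same recursion, with $w_x$ replaced by $w_xv^THv\ge w_x/\kappa$. This proves (10).

**Step III: part (i).** For the lower bound, let $n=\lfloor\frac12\kappa e^{-4/\eta^2-3}\rfloor$ and $c_1=1/(40e^3)$.

If $n\ge1$, then $L\ge4/\eta^2+3$. So $\theta^2\ge1+\eta^2/4$ and $\ln\theta\ge\eta^2/10$. Also $n\ge\frac14\kappa e^{-4/\eta^2-3}$. Hence $\theta^n\ge e^{c_1N}$, and (10) applies. If $n=0$, then $e^{c_1N}<2$, while taking $W\equiv0$ shows that $\Gamma_j\ge1$.

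For the upper bound, first let $\eta\le1/3$, and put $N'=e^{21}N/\eta^2$. For $1\le n\le\kappa$, (9) gives

$$p_n\le\Big(1+\frac{\eta^2}4\ln\frac{N'}n\Big)^{n/2}\le\exp\Big(\frac{\eta^2n}8\ln\frac{N'}n\Big)\le\exp\Big(\frac{e^{21}N}8\Big).$$

For $n>\kappa$ it gives $p_n\le(7/12)^{n/2}$, and these terms sum to less than $3$. So $\sum_np_n\le5\kappa\exp(e^{21}N/8)$, and (7) applies.

If $\eta>1/3$, then $\kappa\le9e^{36}N$, and (7) and (8) suffice. In both cases $c_2=5e^{36}$ works. We have not optimized the constants.

**Step IV: part (ii).** By (9), $p_n\le\vartheta^n$, so (7) gives both upper bounds.

For the lower bound, take $d=2$, $\gamma_1=1$, $\gamma_2=1/\kappa$ and $V_1=(1,1)^T/\sqrt2$. Let $U(t)\equiv E(0)=\eta V_2V_1^T$ and $\xi(t)\equiv w_xV_1$. For Algorithm 1, $\Psi(t)=\kappa\eta V_2V_1^T$. Hence $z(t)=w_x(V_1+\kappa\eta V_2)$ for $t\ge2$. ∎

## 7. Proof of Theorem 3

The noise law is invariant under orthogonal changes of basis, so we take $G$ diagonal. By (3), the entries of $E(t)$ are independent autoregressive processes. Let $\bar E(t)$ be the stationary version. Each entry in row $i$ is centered Gaussian, with covariance $\sigma^2\phi_i(\ell)$ at lag $\ell$, where

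$$\phi_i(\ell)=\frac{1-\rho_i}{1+\rho_i}\,\rho_i^{|\ell|}\qquad(0^0=1).$$

Note that $\sum_i\phi_i(0)=D$ and $\sum_{\ell\in\mathbb Z}\phi_i(\ell)=1$. Define

$$\phi(\ell)=\max_i\phi_i(\ell),\qquad J=\sum_{\ell\in\mathbb Z}\phi(\ell),\qquad\mathcal M_n=\mathbb E\|\bar E(n)\cdots\bar E(1)\|_F^2 .$$

Steps I–III prove that, for every $n\ge0$,

$$d(\sigma^2D)^n\le\mathcal M_n\le d\big(\sigma^2(D+4J)\big)^n.\tag{11}$$

The left side is the value for independent factors. The upper bound must hold for arbitrarily long products, although the factors can stay correlated for $\kappa$ steps. The case $n=0$ is trivial, so let $n\ge1$.

**Step I: expansion into pairings.** Take two directed paths of length $n$ that share only their source and their sink. The $t$-th arc of either path has time $t$. Write $t_a$, $a^+$ and $a^-$ for the time, head and tail of an arc $a$. Then

$$\|\bar E(n)\cdots\bar E(1)\|_F^2=\sum_{\iota}\prod_a\bar E_{\iota(a^+),\iota(a^-)}(t_a),$$

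where $\iota$ ranges over the labelings of the vertices by $\{1,\dots,d\}$.

Let $\pi$ be a pairing of the $2n$ arcs. For each $\{a,b\}\in\pi$, draw a *head link* between $a^+$ and $b^+$, and a *tail link* between $a^-$ and $b^-$. Loops and parallel links are allowed. Every vertex meets exactly two arc ends, so the links form disjoint cycles. We call these cycles *blocks*.

By Isserlis' formula [10], the mean of a product of centered jointly Gaussian variables is the sum, over pairings, of the products of the paired covariances. A labeling contributes to $\pi$ only if it is constant on every block. Therefore

$$\mathcal M_n=\sigma^{2n}\sum_\pi\operatorname{wt}(\pi),\qquad\operatorname{wt}(\pi)=\prod_{\text{blocks }C}\ \sum_{i=1}^d\ \prod_{\substack{\{a,b\}\in\pi\\a^+\in C}}\phi_i(t_a-t_b).$$

All weights are nonnegative. Pairing the arcs of equal time gives weight $dD^n$, which is the lower bound in (11).

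**Step II: encoding a pairing.** Form a directed multigraph on the blocks. Each pair of $\pi$ is an edge from the block of its tail link to the block of its head link. Call the block of the source the *root*. The two paths show that every block is reachable from the root.

For each $\pi$, fix a spanning tree $\mathcal T\subseteq\pi$ directed away from the root. Put $\nu=\pi\setminus\mathcal T$ and $r=|\nu|$. There are $n-r$ non-root blocks. Each contains the head link of exactly one tree pair, and the root contains none.

Bound the factor of a tree pair by $\phi_i(0)$, and every other factor by $\phi(t_a-t_b)$. This gives

$$\operatorname{wt}(\pi)\le dD^{n-r}\prod_{\{a,b\}\in\nu}\phi(t_a-t_b).\tag{12}$$

We claim that *$\nu$ determines $\pi$*. Suppose we know a set of pairs $\nu'$ with $\nu\subseteq\nu'\subsetneq\pi$. Call two distinct arcs *ready* if neither is covered by $\nu'$ and their heads are equal or connected by links of $\nu'$. Readiness depends only on $\nu'$.

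- **Two ready arcs are paired in $\pi$.** Each belongs to a tree pair, and their heads lie in the same block. A block contains the head link of at most one tree pair.
- **Two ready arcs exist.** Choose $\{a,b\}\in\pi\setminus\nu'$ whose head block $C$ is deepest in $\mathcal T$. All other head links in $C$ come from $\nu$. All tail links in $C$ come from $\nu'$, since a missing one would belong to a tree pair with a deeper head block. So exactly one link of the cycle $C$ is missing, and the remaining links connect $a^+$ to $b^+$.

Repeatedly adding ready pairs to $\nu$ therefore reconstructs $\pi$.

**Step III: summation.** By the claim, we may bound $\sum_\pi\operatorname{wt}(\pi)$ by summing the right side of (12) over all partial pairings $\nu$.

Order the arcs by time, breaking ties arbitrarily. There are at most $\binom{2n}r$ choices for the earlier arcs of the $r$ pairs. For each such arc, the sum of $\phi$ over its possible later partners is at most $\phi(0)+2\sum_{\ell\ge1}\phi(\ell)=J$. Hence

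$$\sum_\pi\operatorname{wt}(\pi)\le d\sum_{r=0}^n\binom{2n}rJ^r(D+J)^{n-r}\le d\,\frac{(D+2J)^{2n}}{(D+J)^n}\le d(D+4J)^n.$$

This proves (11).

Next we check that $4J\le\Delta$. Clearly $J\le\sum_i\sum_\ell\phi_i(\ell)=d$. Rows with $\rho_i=0$ contribute only at lag zero. For the others, write $\rho_i=e^{-\mu}$ with $\mu\ge1/\kappa$. Then

$$\phi_i(\ell)=\tanh(\mu/2)e^{-\mu|\ell|}\le\tfrac12\mu e^{-\mu|\ell|}.$$

The decreasing function $\psi(s)=\sup_{\mu\ge1/\kappa}\mu e^{-\mu s}$ equals $1/(es)$ for $s\le\kappa$, and $e^{-s/\kappa}/\kappa$ for $s\ge\kappa$. Thus

$$J\le1+\psi(1)+\int_1^\infty\psi(s)\,ds=1+\frac{2+\ln\kappa}e,$$

and so $4J\le7+\frac32\ln\kappa$.

**Step IV: return to the algorithms.** The covariances are even in the lag, so reversing the order of the factors does not change $\mathcal M_n$.

An entry of $E(1)$ has the stationary law if $\rho_i=0$. Otherwise it is Gaussian with positive variance strictly below the stationary one. Hence the law of $E(1)$ has a bounded density with respect to the stationary law. By the Markov property, the same bound holds for the whole process $(E(t))_{t\ge1}$.

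Let $P_{t,n}$ be the product of $E(t-n+1),\dots,E(t)$, in increasing or decreasing order. It follows that $\mathbb E\|P_{t,n}\|_F^2\le C_0\mathcal M_n$ for all $t\ge n$, with $C_0$ independent of $t$ and $n$. For fixed $n$, these moments converge to $\mathcal M_n$, because the Gaussian means and covariances converge.

By (4) and independence,

$$\mathbb E\|z(t)\|^2=\mathbb E\|\Psi(t)\cdots\Psi(1)z(0)\|^2+\sigma_x^2\sum_{n=0}^{t-1}\mathbb E\|\Psi(t)\cdots\Psi(t-n+1)\|_F^2 .$$

The $n$-th summand lies between $\chi^{-2}$ and $\chi^2$ times $\mathbb E\|P_{t,n}\|_F^2$.

If $\sigma^2D\ge1$, then $\sum_n\mathcal M_n=\infty$ by (11), and Fatou's lemma proves (i). Under the hypothesis of (ii), $\sum_n\mathcal M_n<\infty$. The first term then tends to zero and the sum is bounded. For Algorithm 2, dominated convergence gives the limit $\sigma_x^2\sum_n\mathcal M_n$, and (11) completes the proof. ∎

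## 8. Summary

Under (2), ill-conditioning does not change the level of bounded noise that destabilizes iterative pre-conditioning. It lowers the level that avoids super-polynomial amplification only by the factor $2/\sqrt{\ln\kappa}$. Under Gaussian noise, the threshold is governed by the effective dimension $D$.

We leave open whether $\Delta$ in Theorem 3 can be replaced by an absolute constant.

## Appendix A. Other Proofs

### A.1 Proof of Corollary 1

Let $c<2$. Then $\vartheta\to c/2$, so Theorem 2(ii) gives $\Gamma_1=\kappa^{1+o(1)}$ and $\limsup\Gamma_2\le2/(2-c)$. For each fixed $n$, (10) gives $\liminf\Gamma_2\ge\sum_{k=0}^n(c/2)^k$. Now let $n\to\infty$.

Let $c>2$. Then $N=c^2\kappa^{1-4/c^2}/\ln\kappa$ dominates $\ln\kappa$, and Theorem 2(i) applies. ∎

### A.2 Proof of Corollary 2

(i) The rounding errors in $K(t)$ are admissible with $w=h\sqrt d/2$, so $\eta=hd/(2\alpha)<1/2$. Since $x^*$ is on the grid, $z(t)$ is a grid point nearest to $E(t)^Tz(t-1)$. The origin is also a grid point, so

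$$\|z(t)\|\le2\|E(t)\|\,\|z(t-1)\|.$$

By (6), $\|z(t)\|=O((2\eta)^t)$. A sequence of grid points that tends to zero is eventually zero.

(ii) Let $p=\alpha/h$, and choose $\frac12<\rho<\min\{\frac23,\frac d{2p}\}$. With $\mathbf 1=(1,\dots,1)^T$, take $\alpha H=I-\rho\mathbf 1\mathbf 1^T/d$. Then $\kappa=1/(1-\rho)<3$.

From $K(0)=0$ we get $K(1)=\alpha I$, which is on the grid. Each entry of the next increment is $\alpha\rho/d<h/2$, so $K(t)=\alpha I$ for all $t\ge1$. If $z(0)=h\mathbf 1$, every update produces the error $\rho h\mathbf 1$, which is rounded back to $h\mathbf 1$. ∎

### A.3 Proof of Lemma 2

Let $f(s)=\|Me^{-sM}y\|$. Diagonalizing $M$ gives

$$\int_0^\infty4sf(s)^2ds=1,\qquad e^{-bu}f(s)\le f(s+u)\le e^{-au}f(s)\quad(s,u\ge0).$$

Split $[0,\infty)$ at $1/b$ and $1/a$. On the $k$-th piece, let $I_k$ be the integral of $f$ and $Q_k$ the integral of $4sf^2$. Then $Q_1+Q_2+Q_3=1$.

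On the first piece, $I_1\le f(0)/b$, and

$$Q_1\ge f(0)^2\int_0^{1/b}4se^{-2bs}ds=(1-3e^{-2})\frac{f(0)^2}{b^2}.$$

Hence $I_1^2\le\frac74Q_1$. On the second piece, the Cauchy–Schwarz inequality gives $I_2^2\le\frac14\ln(b/a)\,Q_2$. On the third,

$$I_3^2=2\int_{1/a}^\infty f(s)\int_s^\infty f(u)\,du\,ds\le\frac2a\int_{1/a}^\infty f(s)^2ds\le\tfrac12Q_3 .$$

A final application of the Cauchy–Schwarz inequality gives

$$(I_1+I_2+I_3)^2\le\tfrac74+\tfrac14\ln(b/a)+\tfrac12=\tfrac14\big(\ln(b/a)+9\big).\qquad∎$$
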